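# Maximum Likelihood Estimation of $s$-Concave Densities Is Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood over the $s$-concave densities on $\mathbb R^d$, $-1/d<s<0$, when the model is wrong. Put $\kappa=\min\{|s|,1-d|s|\}$. For every probability measure $Q$, every stationary point $\hat f$ of the likelihood of $Q$, and every $s$-concave density $f_0$, we prove
$$\mathrm{TV}(\hat f,f_0)\le\kappa^{-1}\,\mathrm{TV}(Q,f_0),\qquad h^2(\hat f,f_0)\le 30\,\kappa^{-1}h^2(Q,f_0).$$
The first constant is best possible, and the breakdown point is exactly $\kappa$. For samples from an arbitrary distribution, possibly altered by an adversary, the squared Hellinger risk is bounded by a constant times the sum of the approximation error, the contamination level and the minimax rate, with an extra logarithm only when $d=2,3$. The likelihood projection exists and is stable under weak convergence without moment assumptions. An estimator with the same guarantees is obtained from polynomially many Rényi projections, each of which is a convex program.

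## 1. Introduction

### 1.1. Overview

For $s<0$, a density $f$ on $\mathbb R^d$ is $s$-concave if $f^s$ is convex. The classes $\mathcal P_s$ of such densities grow as $s$ decreases, and each contains all log-concave densities. They also allow polynomial tails: the Student density with $\nu$ degrees of freedom belongs to $\mathcal P_{-1/(\nu+d)}$.

The maximum likelihood estimator (MLE) over $\mathcal P_s$ is fairly well understood when the model is correct. Seregin and Wellner (2010) proved existence and consistency for $s>-1/d$. Doss and Wellner (2016) obtained the squared Hellinger rate $n^{-4/5}$ for $d=1$, and Han (2021) obtained $n^{-2/(d+1)}$, up to logarithms, in higher dimensions. The log-concave counterparts are due to Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019).

Off the model, the existing theory concerns two other procedures. The log-concave projection is continuous in the Wasserstein distance (Dümbgen, Samworth and Schuhmacher, 2011; Barber and Samworth, 2021). Han and Wellner (2016) proved the same for the Rényi projection of Koenker and Mizera (2010) when $s>-1/(d+1)$. Both projections need a first moment and preserve the mean, so one remote observation can destroy either estimate. Han and Wellner (2016, Section 5.1) raised the question of how the $s$-concave likelihood projection behaves off the model. They also noted that no stable procedure was available for $-1/d<s\le-1/(d+1)$.

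Robust density estimation has mostly proceeded by replacing the likelihood, either with minimum distance estimators (Yatracos, 1985; Diakonikolas, Kane and Stewart, 2017) or with $\rho$-estimators (Baraud, Birgé and Sart, 2017). Baraud, Halconruy and Maillard (2022) take this route for univariate $s$-concave densities, and show that the MLE is not robust for $s\ge1$. Such replacements are generally hard to compute. Efficient methods include those of Compton and Li (2026), for Hellinger loss on the line, and of De, Long and Servedio (2018), for multivariate log-concave densities in total variation. The MLE is itself a $\rho$-estimator when the model is a convex set of densities (Baraud and Birgé, 2018), but $\mathcal P_s$ is not convex.

In this paper we show that for $-1/d<s<0$ the likelihood needs no replacement. Its maximizer, and in fact each of its stationary points, is a best approximation to $Q$ up to an explicit factor. This holds simultaneously in total variation and in Hellinger distance, with no assumption on $Q$. To our knowledge, no inequality of this kind was known for the $s$-concave MLE, even when $d=1$.

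The idea of the proof is as follows. The first-order condition at $\hat f=\hat g^{1/s}$ compares the integrals of $\phi/\hat g$ under $\hat f$ and under $Q$, for convex $\phi$. The natural choice $\phi=f_0^s$ gives a power of the likelihood ratio, which is unbounded. One would like to clip it, as in the robust test of Huber (1965), but clipping destroys convexity. We clip and then take the convex minorant. The main step, Theorem 2.3, shows that on average this costs no more than narrowing the clipping window by the factor $\kappa$.

Section 2 treats the projection of a general measure. Section 3 gives finite-sample risk bounds, and Section 4 shows how to attain them by iterating the Rényi projection. Section 5 discusses what remains open. Proofs are in Sections 6 and 7.

### 1.2. Notation

Throughout, $-1/d<s<0$ and
$$r=-1/s>d,\qquad \kappa=\frac{\min\{1,r-d\}}{r}=\min\{|s|,1-d|s|\}.$$
Thus $\kappa\le 1/(d+1)$ and $r\kappa\le1$.

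Let $\mathcal C$ be the set of closed convex functions $g:\mathbb R^d\to[0,\infty]$, and let $\operatorname{dom}g=\{g<\infty\}$. Then $\mathcal P_s=\{g^{-r}:g\in\mathcal C,\ \int g^{-r}=1\}$. Integrals without a measure are with respect to Lebesgue measure $\lambda$. A *polyhedral* function is a maximum of finitely many affine functions. Every $g\in\mathcal C$ is the pointwise limit of an increasing sequence of nonnegative polyhedral functions.

We identify densities with their laws, and write $P_0$ for the law of $f_0=g_0^{-r}$. We use
$$\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|,\qquad h^2(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{TV}(P,Q).$$
Finally, $\rho(x)=(1+\|x\|^2)^{1/2}$. Positive constants $c,C$ may change from line to line.

## 2. Theoretical properties of the likelihood projection

### 2.1. Existence and weak continuity

For $f\in\mathcal P_s$ and a probability measure $Q$, define
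$$\ell(f,Q)=\int\log(f\rho^r)\,dQ\in[-\infty,\infty).$$
The integrand is bounded above by Lemma 7.1, and $\ell$ is finite at the Student density proportional to $\rho^{-r}$. Let $\Pi_s(Q)$ be the set of maximizers of $\ell(\cdot,Q)$. When $\int\log\rho\,dQ<\infty$, the factor $\rho^r$ only adds a constant. In particular, for an empirical measure $\Pi_s(Q)$ is the set of MLEs.

The relevant nondegeneracy condition is the one Kent and Tyler (1991) found for the parametric Student model:
$$Q(V)<1-|s|\operatorname{codim}(V)\quad\text{for every nonempty proper affine subspace }V. \tag{KT}$$
Every absolutely continuous $Q$ satisfies it.

**Theorem 2.1.** *Let $Q$ satisfy (KT), and let $Q_n\to Q$ weakly. Then $\Pi_s(Q)$ is nonempty, and so is $\Pi_s(Q_n)$ for large $n$. Every sequence $f_n\in\Pi_s(Q_n)$ has a subsequence converging in $L_1$ to a member of $\Pi_s(Q)$.*

For the parametric analogue, see Dudley, Sidenko and Wang (2009).

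### 2.2. Variational inequalities

Call $\hat f=\hat g^{-r}\in\mathcal P_s$ *stationary for $Q$* if $Q(\operatorname{dom}\hat g)=1$ and
$$\int\frac{\phi}{\hat g}\,\hat f\le\int\frac{\phi}{\hat g}\,dQ\qquad\text{for every polyhedral }\phi. \tag{2.1}$$
The ratio $\phi/\hat g$ is bounded, again by Lemma 7.1.

**Lemma 2.2.** *Every member of $\Pi_s(Q)$ is stationary for $Q$.*

Our upper bounds use only (2.1), so they need neither global optimality nor uniqueness.

Given $\hat f,f_0\in\mathcal P_s$ and $a,t>0$, let $\tilde g$ be the largest closed convex function below
$$\min\{\max(g_0,a\hat g),\,(a+t)\hat g\}.$$
On $\operatorname{dom}\hat g$ put
$$u=g_0/\hat g=(\hat f/f_0)^{1/r},\qquad \psi=\tilde g/\hat g-a,$$
and put $u=\psi=0$ elsewhere.

**Theorem 2.3.** *If $\hat f$ is stationary for $Q$, then*
$$0\le\psi\le(u-a)_+\wedge t,\qquad \int\psi\hat f\le\int\psi\,dQ. \tag{2.2}$$
*Moreover, for every continuous nondecreasing $W:[0,\infty]\to[0,1]$,*
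$$\int\psi\,W(u)\,\hat f\ \ge\ \int\{(u-a)_+\wedge\kappa t\}\,W(u)\,\hat f. \tag{2.3}$$

### 2.3. Oracle inequalities and the breakdown point

The following is our main result.

**Theorem 2.4.** *Let $Q$ be any probability measure on $\mathbb R^d$, and let $\hat f$ be stationary for $Q$. Then for every $f_0\in\mathcal P_s$,*
$$\mathrm{TV}(\hat f,f_0)\le\frac1\kappa\,\mathrm{TV}(Q,f_0), \tag{2.4}$$
$$h^2(\hat f,f_0)\le\frac{30}\kappa\,h^2(Q,f_0). \tag{2.5}$$
*More generally than (2.4), for every $\gamma>0$,*
$$\int(\hat f-\gamma f_0)_+\le\frac1\kappa\sup_A\{Q(A)-\gamma P_0(A)\}. \tag{2.6}$$

The triangle inequality gives the next statement.

**Corollary 2.5.** *If $\hat f$ is stationary for $Q$, then*
$$\mathrm{TV}(Q,\hat f)\le(1+\kappa^{-1})\inf_{f\in\mathcal P_s}\mathrm{TV}(Q,f),\qquad h(Q,\hat f)\le\big(1+\sqrt{30/\kappa}\big)\inf_{f\in\mathcal P_s}h(Q,f).$$

By (2.4), contamination of size $\epsilon<\kappa$ moves the projection by at most $\epsilon/\kappa<1$. Any level above $\kappa$ can cause complete breakdown.

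**Theorem 2.6.** *Let $f_0\in\mathcal P_s$ and $\kappa<\epsilon<1$. There are absolutely continuous laws $N_T$, $T\ge1$, such that any choice of $\hat f_T\in\Pi_s((1-\epsilon)P_0+\epsilon N_T)$ satisfies*
$$\mathrm{TV}(\hat f_T,f_0)\to1,\qquad h^2(\hat f_T,f_0)\to1\qquad(T\to\infty).$$
*Consequently the constant in (2.4) is best possible for every $d$ and $s$, and the best constant in (2.5) is at least $1/\kappa$.*

**Remark 2.7.** For $r=\nu+d$ with $\nu\ge1$, we have $\kappa=1/(\nu+d)$. This is the breakdown point of the parametric Student MLE (Dümbgen and Tyler, 2005). Enlarging the Student family to all of $\mathcal P_s$ therefore does not lower the breakdown point.

By contrast, the log-concave projection and the Rényi projections with $s>-1/(d+1)$ have breakdown point zero. They preserve the mean, and when $r>d+1$, Lemma 7.2 bounds the mean of any density in $\mathcal P_s$ that has a fixed overlap with $f_0$.

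## 3. Risk bounds under misspecification and contamination

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. from an arbitrary law $Q$, with empirical measure $\mathbb Q_n$. The estimator is computed from a random probability measure $\tilde{\mathbb Q}_n$, which may depend on the sample in any way, subject to
$$\mathbb E\,\mathrm{TV}(\tilde{\mathbb Q}_n,\mathbb Q_n)\le\epsilon.$$
This includes an adversary who inspects the sample and replaces $\epsilon n$ of the observations. Define
$$\delta_n=\begin{cases}n^{-4/5},&d=1,\\ n^{-2/(d+1)}\log n,&d=2,3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$

**Theorem 3.1.** *Let $\hat f_n$ be a density that is stationary for $\tilde{\mathbb Q}_n$ whenever $\tilde{\mathbb Q}_n$ satisfies (KT). Then for every $f_0\in\mathcal P_s$,*
$$\mathbb E\,h^2(\hat f_n,f_0)\le\frac{130}{\kappa}\{h^2(Q,f_0)+\epsilon\}+C_{d,s}\,\delta_n, \tag{3.1}$$
$$\mathbb E\,\mathrm{TV}(\hat f_n,f_0)\le\frac2\kappa\{\mathrm{TV}(Q,f_0)+\epsilon\}+C_{d,s}\,\delta_n^{1/2}. \tag{3.2}$$

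By Theorem 2.1 and Lemma 2.2, this applies to the MLE.

**Remark 3.2.** The class $\mathcal P_s$ contains all log-concave densities. The lower bound of Kim and Samworth (2016, Theorem 1) therefore shows that $\delta_n$ is optimal, apart from the logarithm when $d=2,3$. For $d\ge4$, (3.1) removes the logarithms from the rate of Han (2021), and it is uniform over $\mathcal P_s$.

The order $\epsilon$ is also optimal. The uniform laws on a unit cube and on its shift by $\epsilon$ along an axis have $h^2=\mathrm{TV}=\epsilon$, and the adversary can turn a sample from one into a sample from the other.

**Example 3.3.** Take $s=-1/(d+1)$. For every log-concave $f_0$,
$$\mathbb E\,h^2(\hat f_n,f_0)\le130(d+1)\{h^2(Q,f_0)+\epsilon\}+C_d\,\delta_n.$$
Thus log-concave density estimation is made robust by maximizing the same likelihood over a larger class. No knowledge of $\epsilon$, location or scale is required.

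## 4. Computation via Rényi projections

Let $R$ be a probability measure with a first moment that is not concentrated on a hyperplane. Han and Wellner (2016, Theorem 2.2 and Lemma 2.3) show that the convex functional
$$g\mapsto\int g\,dR+\frac1r\int g^{-r} \tag{4.1}$$
has a unique minimizer among coercive $g\in\mathcal C$ whose domain has nonempty interior. This is the Rényi problem of index $s'=-1/(r+1)$. Their range $s'>-1/(d+1)$ corresponds exactly to our range $s>-1/d$. For finitely supported $R$, it is a convex program with one variable per support point (Koenker and Mizera, 2010; Chen, Mazumder and Samworth, 2021).

Let $Q$ have finite support and satisfy (KT), and fix a tolerance $\tau>0$. Let $f_1$ be uniform on the convex hull of the support. Given $f_k=g_k^{-r}$, proceed as follows.

1. Let $R_k$ be the probability measure proportional to $g_k^{-1}\,dQ$.
2. Let $\gamma_k$ minimize (4.1) with $R=R_k$, and put $f_{k+1}=\gamma_k^{-r}/\int\gamma_k^{-r}$.
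3. Stop and return $f_{k+1}$ if $\ell(f_{k+1},Q)-\ell(f_k,Q)\le2r\tau^2$.

This is a nonparametric version of the familiar reweighting algorithm for the Student MLE. Let $v_{\max}$ be the volume of the convex hull of the support, and $v_{\min}$ the smallest positive volume of a simplex with vertices in the support.

**Theorem 4.1.** *The algorithm stops after at most*
$$1+\frac{r\log2+\log(v_{\max}/v_{\min})}{2r\tau^2}$$
*projections. Its output is stationary for a probability measure within total variation distance $\tau$ of $Q$.*

The optimization error thus acts as additional contamination. If the algorithm is run on the observed data with $\tau=\delta_n$, its output satisfies (3.1) and (3.2), with a larger $C_{d,s}$. For rational data, $\log(v_{\max}/v_{\min})$ is polynomial in the input length.

## 5. Discussion

### 5.1. The choice of $s$

The breakdown point is largest at the Cauchy index $s=-1/(d+1)$, where it equals $1/(d+1)$. The proof of Theorem 2.6 shows two mechanisms of failure. For larger $s$, remote outliers stretch the estimate. For smaller $s$, a tight cluster makes it collapse. The MLE therefore cannot match the dimension-free approximation factors of minimum distance estimators and $\rho$-estimators.

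### 5.2. Rates in total variation

The stochastic term in (3.2) is the square root of the one in (3.1). For $d\ge3$ it is larger than $n^{-2/(d+4)}$, which is the log-concave minimax rate in total variation up to logarithms (Kur, Dagan and Rakhlin, 2019). We do not claim that this term is sharp.

### 5.3. Computational cost

Theorem 4.1 counts convex programs solved exactly. We have not analysed bit complexity, and we do not know how far the number of iterations can be reduced.

## 6. Proofs

### 6.1. Proofs for Section 2

**Proof of Theorem 2.1.** Let $\theta(x)=(1,x)/\rho(x)$, a unit vector in $\mathbb R^{d+1}$. We claim that there are $\eta\in(0,1)$ and a weak neighbourhood $\mathcal N$ of $Q$ such that
$$R\{\operatorname{dist}(\theta,E)>\eta\}\ge\frac jr+\eta,\qquad R\{\rho\ge1/\eta\}\le\frac1{2r} \tag{6.1}$$
for all $R\in\mathcal N$ and all linear subspaces $E\subset\mathbb R^{d+1}$ of codimension $j\in\{1,\dots,d\}$.

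The second bound follows from tightness and the portmanteau theorem. If the first could not be arranged, there would be $\eta_i\to0$, $R_i\to Q$ and $E_i\to E$ violating it, with $j$ fixed. The portmanteau theorem would give $Q\{\theta\notin E\}\le j/r<1$. Then $\{x:\theta(x)\in E\}$ would be a nonempty affine subspace of codimension $j$ violating (KT).

*Coercivity.* Let $R\in\mathcal N$ and $f\in\mathcal P_s$, and take $\Lambda,\xi$ from Lemma 7.1. Let $M$ be the linear map of $\mathbb R^{d+1}$ with $M(1,x)=(1,\Lambda(x-\xi))$. That lemma gives
$$\ell(f,R)\le C+\log|\det M|-r\int\log\|M\theta\|\,dR.$$
The first row of $M$ is a unit vector, so its ordered singular values satisfy $\sigma_1\le1\le\sigma_{d+1}$.

For $y>0$, let $j(y)=\#\{i:\eta\sigma_i>e^y\}\le d$. If $j(y)\ge1$, apply (6.1) to the span of the right singular vectors with $\eta\sigma_i\le e^y$. This gives $R\{\|M\theta\|>e^y\}\ge j(y)/r+\eta$. Integrating over $y$,
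$$r\int\log_+\|M\theta\|\,dR\ge\sum_i\log_+(\eta\sigma_i)+r\eta\log_+(\eta\sigma_{d+1}).$$
Also $\|M\theta\|\ge\max(\sigma_1,1/\rho)$, so
$$r\int\log_+\frac1{\|M\theta\|}\,dR\le r\log\frac1\eta+\frac12\log\frac1{\sigma_1}.$$
Since $\log|\det M|\le\log\sigma_1+\sum_i\log_+\sigma_i$, we obtain
$$\ell(f,R)\le C_\eta-\tfrac12\log(1/\sigma_1)-r\eta\log_+(\eta\sigma_{d+1}). \tag{6.2}$$

*Compactness.* Suppose $R_n\in\mathcal N$, $R_n\to R$ weakly, and $\ell(f_n,R_n)$ is bounded below, where $f_n=g_n^{-r}$. By (6.2), $M_n$ and $M_n^{-1}$ are bounded. By Lemma 7.1, $g_n\ge c\rho$, and $g_n\le C$ on balls of fixed radius with bounded centres.

Lemma 7.3 and dominated convergence now give a subsequence with $f_n\to f\in\mathcal P_s$ in $L_1$, and with $\limsup f_n(x_n)\le f(x)$ whenever $x_n\to x$. The functions $\log(f_n\rho^r)$ are uniformly bounded above. Skorokhod's representation and Fatou's lemma yield, along this subsequence,
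$$\limsup_n\ell(f_n,R_n)\le\ell(f,R). \tag{6.3}$$
Taking $R_n=R$ and a maximizing sequence shows that $\Pi_s(R)\ne\emptyset$ for all $R\in\mathcal N$.

*Identification of the limit.* Let $f_n\in\Pi_s(Q_n)$. Comparison with the Student density bounds $\ell(f_n,Q_n)$ below, so there is a subsequential limit $f$ as above.

Fix a competitor $\bar f=\bar g^{-r}$, with $\bar g\ge c\rho$. Take polyhedral $\phi_k\uparrow\bar g$, and put $\bar f_k=\max(\phi_k,c\rho)^{-r}/z_k$, where the normalizing constants $z_k$ decrease to $1$. The function $\log(\bar f_k\rho^r)$ is bounded and continuous. Hence (6.3) gives
$$\ell(f,Q)\ge\lim_n\ell(\bar f_k,Q_n)=\ell(\bar f_k,Q)\ge\ell(\bar f,Q)-\log z_k.$$
Letting $k\to\infty$ shows that $f\in\Pi_s(Q)$. ∎

**Proof of Lemma 2.2.** Since $\ell(\hat f,Q)$ is finite, $Q(\operatorname{dom}\hat g)=1$. For polyhedral $\phi$ and small $\tau>0$, we have $\hat g+\tau\phi\in\mathcal C$. Passing to the corresponding normalized density changes $\ell$ by
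$$-r\int\log(1+\tau\phi/\hat g)\,dQ-\log\int(1+\tau\phi/\hat g)^{-r}\hat f\ \le\ 0.$$
Divide by $\tau$ and let $\tau\downarrow0$. ∎

The proof of Theorem 2.3 uses a one-dimensional inequality. It is a weighted relative of the classical fact that a nonnegative concave function on a convex body in $\mathbb R^d$ has mean at least $1/(d+1)$ times its maximum.

**Lemma 6.1.** *Let $1\le k\le d$ be an integer and $\omega(\tau)=\tau^{d-k}(1-\tau)^{k-1}$. Let $g>0$ be convex and $\phi\ge0$ be concave, both continuous and piecewise linear on $[0,1]$. Then*
$$\int_0^1\frac\phi g\,g^{-r}\omega\ \ge\ \kappa\,\frac{\phi(0)}{g(0)}\int_0^1g^{-r}\omega.$$

**Proof.** We may assume $\phi(0)=g(0)=1$. Replacing $\phi$ by $\phi\wedge1$, we may also assume $\phi\le1$. Almost everywhere,
$$(\tau\omega)'\le d\,\omega,\qquad\tau\phi'\le\phi-1,\qquad\tau g'\ge g-1.$$
Therefore
$$0\le\int_0^1(\tau\omega\phi g^{-r})'\le\int_0^1\Big\{(d+1-r)\phi-1+r\frac\phi g\Big\}g^{-r}\omega.$$
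Since $0\le\phi\le1$, we have $1-(d+1-r)\phi\ge\min\{1,r-d\}=r\kappa$. ∎

**Proof of Theorem 2.3.** Write
$$D=\operatorname{dom}\hat g,\qquad G=\max(g_0,a\hat g),\qquad H=(a+t)\hat g,\qquad J=\min(G,H).$$
The function $J$ is finite exactly on $D$, and $a\hat g\le\tilde g\le J$. This gives the bounds on $\psi$. Applying (2.1) to polyhedral functions increasing to $\tilde g$ completes the proof of (2.2). We prove (2.3) in three steps.

*Step 1: polyhedral approximation.* Choose $z_1,z_2,\ldots\in D$ such that the points $(z_i,J(z_i))$ are dense in the graph of $J$ over $D$. Let $D_m=\operatorname{conv}\{z_1,\dots,z_m\}$, which has nonempty interior for large $m$. For $F:D\to(0,\infty]$, define
$$F_m(x)=\inf\Big\{\sum_{i\le m}w_iF(z_i):\ w_i\ge0,\ \sum_{i\le m} w_i=1,\ \sum_{i\le m} w_iz_i=x\Big\},$$
with $0\cdot\infty=0$. Each $F_m$ is convex, $F_m(z_i)\le F(z_i)$ for $i\le m$, and $F_m$ decreases in $m$. The operation is monotone and positively homogeneous in $F$, so
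$$a\hat g_m\le J_m\le\min(G_m,H_m),\qquad H_m=(a+t)\hat g_m. \tag{6.4}$$

If $F$ is convex, then $F_m\ge F$. In that case $F_m\to F$ on the interior of $\operatorname{dom}F$, by continuity of $F$ there and density of the $z_i$. Boundaries of convex sets are null, so $\hat g_m\to\hat g$ and $G_m\to G$ almost everywhere.

We also have $J_m\to\tilde g$ on $\operatorname{int}D$. Indeed, the limit $J_\infty$ is convex, finite on $\operatorname{int}D$, and at least $\tilde g$. An affine function supporting $J_\infty$ at $x\in\operatorname{int}D$ lies below $J$ at every $z_i$. By the choice of the $z_i$, it lies below $J$ everywhere. Thus $J_\infty(x)\le\tilde g(x)$.

*Step 2: the inequality on a simplex.* On $D_m$ put $\psi_m=J_m/\hat g_m-a\in[0,t]$ and $u_m=G_m/\hat g_m\ge a$. The graph of $J_m$ is the lower boundary of a polytope. Hence $D_m$ has a triangulation such that $J_m$ is affine on each simplex, and each vertex is one of $z_1,\dots,z_m$ and satisfies $J_m=J$. We claim that for every $d$-simplex $S$ of this triangulation,
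$$\int_S\psi_mW(u_m)\,\hat g_m^{-r}\ge\int_S\{(u_m-a)\wedge\kappa t\}\,W(u_m)\,\hat g_m^{-r}. \tag{6.5}$$

Let $S_H$ be the face spanned by the vertices at which $J=H$, and let $k$ be their number. Let $S_G$ be the face spanned by the other vertices, at which $J=G$. At a vertex of $S_G$ we have $G_m\le G=J_m$. Since $G_m$ is convex and $J_m$ is affine, $G_m\le J_m$ on all of $S_G$. The same argument applies to $S_H$. With (6.4), this gives
$$G_m=J_m\ \text{ on }S_G,\qquad H_m=J_m\ \text{ on }S_H. \tag{6.6}$$
If $k=0$, then $\psi_m=u_m-a$ on $S$. If $k=d+1$, then $\psi_m=t$ on $S$. In both cases (6.5) holds.

Suppose $1\le k\le d$. The barycentric coordinates of a uniform point of $S$ have a Dirichlet law. The point can therefore be written as
$$x(\tau)=(1-\tau)z+\tau y,\qquad z\in S_H,\quad y\in S_G,$$
where $\tau$ is independent of $(y,z)$ and has density proportional to $\omega(\tau)=\tau^{d-k}(1-\tau)^{k-1}$. Fix $y$ and $z$, and view all functions as functions of $\tau$.

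A convex function divided by a positive affine function is quasiconvex. A quasiconvex function on an interval is monotone if it attains its minimum at an endpoint. By (6.4) and (6.6), $H_m/J_m$ attains its minimum at $\tau=0$, and $G_m/J_m$ attains its minimum at $\tau=1$. So $J_m/\hat g_m$ and $G_m/J_m$ are both nonincreasing. Hence so are $\psi_m$ and $u_m=(G_m/J_m)(J_m/\hat g_m)$.

Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $\hat g_m^{-r}\omega$. The function $\phi=J_m-a\hat g_m$ is nonnegative and concave, and $\phi/\hat g_m=t$ at $\tau=0$. Chebyshev's inequality for similarly ordered functions and Lemma 6.1 give
$$\int\psi_mW(u_m)\,d\nu\ge\int\psi_m\,d\nu\int W(u_m)\,d\nu\ge\kappa t\int W(u_m)\,d\nu.$$
Multiplying by the normalizing constant of $\nu$ and averaging over $(y,z)$ proves (6.5).

*Step 3: the limit.* Sum (6.5) over the simplices. Almost everywhere on $D$, we have $\psi_m\to\psi$, $u_m\to u\vee a$ and $\hat g_m^{-r}\uparrow\hat f$. All integrands are bounded by $t\hat f$. Dominated convergence gives (2.3) with $W(u\vee a)$ in place of $W(u)$. Both integrands vanish on $\{u\le a\}$, so this is (2.3). ∎

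For the Hellinger bound we extract a bounded test statistic. Put
$$B=\frac5{2\kappa}-\frac12\ge\frac92,\qquad v=r(u-1),\qquad\chi=\min\{\max(v,-\tfrac12),B\}.$$

**Lemma 6.2.** *For $\hat f,f_0\in\mathcal P_s$, the quantity $\Gamma=\int\{(\chi\wedge2)\hat f-\chi f_0\}$ satisfies*
$$h^2(\hat f,f_0)\le\Gamma,\qquad\int\chi^2f_0\le B\Gamma. \tag{6.7}$$
*For any probability measure $Q$, with $\eta=h(Q,f_0)$,*
$$\int\chi\,d(Q-P_0)\le2B\eta^2+2(2B\eta^2\Gamma)^{1/2}. \tag{6.8}$$
*If $\hat f$ is stationary for a measure $R$, then*
$$\Gamma\le\int\chi\,d(R-P_0). \tag{6.9}$$

**Proof.** We check (6.7) pointwise. Where $f_0=0$, the integrand of $\Gamma$ is $2\hat f$, and both bounds are clear. Elsewhere, put $L=\hat f/f_0=(1+v/r)^r$, so that $1+v\le L\le e^v$. Put $I=(\chi\wedge2)L-\chi$. We need $I\ge\frac12(\sqrt L-1)^2$ and $I\ge\chi^2/B$.

- If $v>2$, then $\chi\le L$ and $I\ge L$. Both bounds follow, since $\chi\le B$.
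- If $0\le v\le2$, then $I=v(L-1)\ge v^2$. Also $I\ge(L-1)\log L\ge(L-1)^2/L\ge(\sqrt L-1)^2$.
- If $v<0$, then $I=|\chi|(1-L)$. Here $1-L\ge1-e^{-|\chi|}\ge|\chi|/2$ and $|\chi|\ge(1-L)/2$. Thus $I\ge\chi^2/2$ and $I\ge(1-L)^2/2\ge(1-\sqrt L)^2/2$.

For (6.8), let $p,q$ be densities of $P_0,Q$ with respect to $P_0+Q$. Write $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$. Then use $\chi\le B$, the Cauchy–Schwarz inequality and (6.7).

For (6.9), apply Theorem 2.3 with $W=1$, $a=1-1/(2r)$ and $t=5/(2r\kappa)$. It gives
$$\int\{(u-a)_+\wedge\kappa t\}\hat f\le\int\{(u-a)_+\wedge t\}\,dR.$$
Multiplying by $r$ and subtracting $1/2$ yields $\int(\chi\wedge2)\hat f\le\int\chi\,dR$. ∎

**Proof of Theorem 2.4.** Apply Theorem 2.3 with $a=\gamma^{1/r}$ and $W(u)=(1-\gamma u^{-r})_+$. Then $W(u)\hat f=(\hat f-\gamma f_0)_+$, and $\psi$ vanishes where $\hat f\le\gamma f_0$. Hence
$$\begin{aligned}\int\{(u-a)_+\wedge\kappa t\}(\hat f-\gamma f_0)_+&\le\int\psi\,(\hat f-\gamma f_0)\\&\le\int\psi\,d(Q-\gamma P_0).\end{aligned} \tag{6.10}$$
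Since $0\le\psi\le t$, the last integral is at most $t\sup_A\{Q(A)-\gamma P_0(A)\}$. Dividing by $t$ and letting $t\downarrow0$ proves (2.6), by monotone convergence. The case $\gamma=1$ is (2.4).

By (6.8) and (6.9) with $R=Q$, we have $\Gamma\le y^2+2y\sqrt\Gamma$, where $y^2=2Bh^2(Q,f_0)$. Thus $\Gamma\le(1+\sqrt2)^2y^2\le30\,h^2(Q,f_0)/\kappa$. Now (2.5) follows from (6.7). ∎

**Proof of Theorem 2.6.** Let $X\sim f_0$, and let $e_1$ be the first coordinate vector. If $\epsilon>1/r$, let $N_T$ be the law of $X+Te_1$. Otherwise $\epsilon>1-d/r$, and we let $N_T$ be the law of $X/T$.

The measure $Q_T=(1-\epsilon)P_0+\epsilon N_T$ satisfies (KT), and it integrates $\log\rho$ by Lemma 7.1. So $\hat f_T$ exists and maximizes $\int\log f\,dQ_T$. Suppose that $\int\hat f_T\wedge f_0\ge c>0$ along a sequence $T\to\infty$. Lemma 7.2 then gives $\hat f_T\le C\rho^{-r}$, with $C$ independent of $T$.

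In the first case, this implies $\int\log\hat f_T\,dQ_T\le C-r\epsilon\log T$. But the density proportional to $\rho(x_1/T,x_2,\dots,x_d)^{-r}$ has log-likelihood at least $-\log T-C$, which is larger for large $T$.

In the second case, $\int\log\hat f_T\,dQ_T\le C$. But the density proportional to $\rho(Tx)^{-r}$ has log-likelihood at least $\{d-r(1-\epsilon)\}\log T-C\to\infty$.

Both cases contradict maximality. So $\int\hat f_T\wedge f_0\to0$, and both distances tend to $1$. Finally, $h^2(Q_T,f_0)\le\mathrm{TV}(Q_T,f_0)\le\epsilon$, and letting $\epsilon\downarrow\kappa$ proves the assertions about the constants. ∎

### 6.2. Proofs for Section 3

We need one empirical process bound, proved in Section 7.1.

**Lemma 6.3.** *Let $f_0\in\mathcal P_s$, and let $A\subset\operatorname{dom}g_0$ be a Borel set with $Q(\cdot\cap A)\le4P_0$. Let $\Psi:[0,2]^2\to[-K,K]$ be $K$-Lipschitz. Let $\mathcal F$ consist of the functions*
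$$F_{g_1,g_2}=\mathbf 1_A\,\Psi\big((g_1/g_0)\wedge2,\ (g_2/g_0)\wedge2\big),\qquad g_1,g_2\in\mathcal C.$$
*Then for every $\alpha>0$,*
$$\mathbb E\sup_{F\in\mathcal F}\Big\{\int F\,d(\mathbb Q_n-Q)-\alpha\int F^2dQ\Big\}_+\le C_{d,s,K,\alpha}\,\delta_n.$$

**Proof of Theorem 3.1.** Write $\hat f=\hat f_n$ and $\epsilon_n=\mathrm{TV}(\tilde{\mathbb Q}_n,\mathbb Q_n)$.

*Proof of (3.1).* Let $\eta=h(Q,f_0)$, take $p,q$ as in the proof of Lemma 6.2, and put $A=\{q\le4p\}\cap\operatorname{dom}g_0$. On $\{q>4p\}$ we have $q\le4(\sqrt q-\sqrt p)^2$, so $Q(A^c)\le8\eta^2$.

Suppose first that $\hat f$ is stationary for $\tilde{\mathbb Q}_n$. By (6.9),
$$\Gamma\le2B\epsilon_n+B\{\mathbb Q_n(A^c)+Q(A^c)\}+\int_A\chi\,d(\mathbb Q_n-Q)+\int\chi\,d(Q-P_0).$$
On $A$, the statistic $\chi$ is a fixed bounded Lipschitz function of $(\hat g/g_0)\wedge2$. Apply Lemma 6.3 with $\alpha=1/(16B)$, together with (6.7). The third term is then at most $Z+\Gamma/4$, where $Z\ge0$ and $\mathbb EZ\le C\delta_n$. By (6.8), the fourth term is at most $10B\eta^2+\Gamma/4$. Hence
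$$h^2(\hat f,f_0)\le4B\epsilon_n+2B\{\mathbb Q_n(A^c)+Q(A^c)\}+20B\eta^2+2Z. \tag{6.11}$$

If $\hat f$ is not stationary, then (KT) fails, so some hyperplane has $\tilde{\mathbb Q}_n$-mass at least $1-d/r\ge\kappa$. The restriction of $Q$ to $A$ is absolutely continuous. Almost surely, therefore, no hyperplane contains more than $d$ of the sample points lying in $A$. It follows that $\kappa\le\epsilon_n+\mathbb Q_n(A^c)+d/n$. Since $h^2\le1$ and $2B\ge1/\kappa$, inequality (6.11) holds in this case too, after adding $d/(n\kappa)$.

Taking expectations gives $\mathbb Eh^2(\hat f,f_0)\le4B\epsilon+52B\eta^2+C\delta_n$. This implies (3.1), because $B\le5/(2\kappa)$.

*Proof of (3.2).* Couple the sample with i.i.d. $Y_i\sim P_0$ so that $\Pr(X_i\ne Y_i)=\mathrm{TV}(Q,f_0)$. Let $\mathbb P_n$ be the empirical measure of the $Y_i$, and let $\epsilon_n'=\mathrm{TV}(\tilde{\mathbb Q}_n,\mathbb P_n)$. Then $\mathbb E\epsilon_n'\le\epsilon+\mathrm{TV}(Q,f_0)$.

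Suppose that $\hat f$ is stationary, and put $\Delta=\mathrm{TV}(\hat f,f_0)$. Use (6.10) for $\tilde{\mathbb Q}_n$, with $\gamma=a=1$ and $t=\delta_n^{1/2}\le1$. On $\{1<u\le1+\kappa t\}$ we have $\hat f-f_0\le r\kappa t\hat f\le t\hat f$. Consequently
$$\kappa t(\Delta-t)\le t\epsilon_n'+\int\psi\,d(\mathbb P_n-P_0). \tag{6.12}$$

Define $T$ by $T^r=1+2/\kappa$, and let $\zeta=t\wedge\max(\psi,u-T)$. Then
$$\psi\le\zeta\le\psi+t\mathbf 1\{u>T\},\qquad P_0(u>T)\le\frac{\Delta}{T^r-1}=\frac{\kappa\Delta}2.$$
We have $\tilde g=\hat g$ where $\hat g\ge g_0$, and $\hat g\le\tilde g\le g_0$ elsewhere. On $\operatorname{dom}g_0$ it follows that
$$\zeta=t\wedge\max\{0,\ y_2/y-1,\ 1/y-T\},$$
where $y_1=(\hat g/g_0)\wedge2$, $y_2=(\tilde g/g_0)\wedge2$ and $y=y_1\vee(T+1)^{-1}$. This is a Lipschitz function of $(y_1,y_2)$, with a constant that does not depend on $t$.

Lemma 6.3, applied to the $Y_i$ with $\alpha=1$, gives $\int\zeta\,d(\mathbb P_n-P_0)\le Z'+t^2$, where $Z'\ge0$ and $\mathbb EZ'\le C\delta_n$. So the last integral in (6.12) is at most $Z'+t^2+t\kappa\Delta/2$. Therefore
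$$\Delta\le\frac2\kappa\Big(\epsilon_n'+2t+\frac{Z'}t+\frac dn\Big).$$
If $\hat f$ is not stationary, then $\kappa\le\epsilon_n'+d/n$ as before, and this bound is trivial. Taking expectations proves (3.2). ∎

### 6.3. Proofs for Section 4

**Proof of Theorem 4.1.** Fix $k$ and write $\gamma=\gamma_k$. Perturbing $\gamma$ in (4.1) by a polyhedral $\phi$, and by multiples of $\gamma$ itself, gives
$$\int\phi\,\gamma^{-r-1}\le\int\phi\,dR_k,\qquad z:=\int\gamma^{-r}=\int\gamma\,dR_k.$$
These relations say that $f_{k+1}$ is stationary for the probability measure $dQ_k^*=z^{-1}\gamma\,dR_k$. Note that
$$\frac{dQ_k^*}{dQ}=\frac{g_{k+1}}{w\,g_k},\qquad w=\int\frac{g_{k+1}}{g_k}\,dQ.$$

The functions $\gamma=z^{-1/r}g_{k+1}$ and $z^{-1/r}g_k$ give the same second term in (4.1). Optimality therefore gives $\int g_{k+1}\,dR_k\le\int g_k\,dR_k$, that is, $w\le1$. By Pinsker's inequality,
$$\ell(f_{k+1},Q)-\ell(f_k,Q)=r\{\mathrm{KL}(Q\|Q_k^*)-\log w\}\ge2r\,\mathrm{TV}(Q,Q_k^*)^2.$$
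So $\mathrm{TV}(Q,Q_k^*)\le\tau$ when the algorithm stops.

It remains to bound the total gain in likelihood. Let $f=g^{-r}\in\mathcal P_s$ be positive on the support of $Q$. Let $x_0$ minimize $g$ over the support. For $j=1,\dots,d$, let $x_j$ minimize $g$ over the support points outside $V_{j-1}=\operatorname{aff}\{x_0,\dots,x_{j-1}\}$. The values $y_j=g(x_j)$ are nondecreasing, and on the support,
$$\log g\ge\log y_0+\sum_{j=1}^d\log(y_j/y_{j-1})\,\mathbf 1_{V_{j-1}^c}.$$
By (KT), $Q(V_{j-1}^c)\ge(d-j+1)/r$. Thus
$$r\int\log g\,dQ\ge r\log y_0+\sum_{j=1}^d\log(y_j/y_0).$$

By convexity, $g\le2y_0$ on the simplex with vertices $x_0$ and $x_0+(y_0/y_j)(x_j-x_0)$, $1\le j\le d$. Since $f$ is a density,
$$1\ge(2y_0)^{-r}\,v_{\min}\prod_{j=1}^d(y_0/y_j).$$
The last two displays give $\int\log f\,dQ\le r\log2-\log v_{\min}$. The initial value is $\int\log f_1\,dQ=-\log v_{\max}$, and each step before the last gains more than $2r\tau^2$. ∎

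## 7. Appendix

### 7.1. Proof of Lemma 6.3

Every $g\in\mathcal C$ is a pointwise limit of nonnegative polyhedral functions with rational coefficients. The suprema needed below can therefore be taken over countable families. Put
$$\mathcal H(\sigma)=\begin{cases}\sigma^{-1/2},&d=1,\\ \sigma^{-1}\log^{3/2}(e/\sigma),&d=2,\\ \sigma^{-(d-1)},&d\ge3.\end{cases}$$
Let $U$ be the uniform law on an ellipsoid. For $0<\sigma<1$, each of the following classes has $L_2(U)$ bracketing entropy at most $C_d\mathcal H(\sigma)$ at size $\sigma$.

- (E1) The indicators of closed convex subsets of the ellipsoid (Bronshtein, 1976; Dudley, 2014, Section 8.4).
- (E2) For $d\le2$, the $[0,1]$-valued convex functions on any fixed compact convex subset of the ellipsoid (Gao and Wellner, 2017, Theorem 1.5).

For $d\le2$, the same bound follows for $\{g\wedge1:g\in\mathcal C\}$. To see this, first bracket the set $\{g\le1\}$ by (E1). The inner set may be taken closed and convex, by intersecting all members of the bracket. Then use (E2) on the inner set, the bracket $[0,1]$ between the two sets, and the value $1$ outside.

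*Reduction to shells.* Let $\mu=\min g_0$, and let $S_j=A\cap\{2^j\mu\le g_0<2^{j+1}\mu\}$ for $j\ge0$. By Lemma 7.1, $S_j$ lies in an ellipsoid of volume at most $C2^{jd}\mu^r$. If $U_j$ is the uniform law on that ellipsoid, then
$$Q(\cdot\cap S_j)\le C\,2^{-j(r-d)}U_j. \tag{7.1}$$
For $g\in\mathcal C$ define
$$w_g=\sum_{j\ge0}\mathbf 1_{S_j}\min\{g/(2^{j+2}\mu),1\}.$$
On $S_j$ we have $(g/g_0)\wedge2=(bw_g)\wedge2$, where $b=2^{j+2}\mu/g_0\in(2,4]$. Hence, pointwise,
$$|F_{g_1,g_2}-F_{g_1',g_2'}|\le4K\big(|w_{g_1}-w_{g_1'}|+|w_{g_2}-w_{g_2'}|\big). \tag{7.2}$$

On the $j$th shell, use brackets of $L_2(U_j)$ size $\sigma2^{j(r-d)/4}$. The single bracket $[0,1]$ suffices once this size reaches $1$. By (7.1), the combined brackets have $L_2(Q)$ size at most $C\sigma$, and their entropies sum to at most $C\mathcal H(\sigma)$.

It follows that the class $\mathcal A$ of sets $\bigcup_j(S_j\cap K_j)$, with each $K_j$ closed and convex, has $L_2(Q)$ bracketing entropy at most $C\mathcal H(\sigma)$. When $d\le2$, the same holds for $\{w_g\}$, and hence for $\mathcal F$ by (7.2).

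*The case $d\ge3$.* We reduce to sets, following Carpenter et al. (2018), Kur, Dagan and Rakhlin (2019) and Han (2021). Suppose a class of sets has $L_1(Q)$ bracketing entropy at most $C\sigma^{-\beta}$. Its expected uniform deviation is then $O(n^{-1/(\beta+1)})$ if $\beta>1$, and $O(n^{-1/2}\log n)$ if $\beta=1$ (Han, 2021, Theorem 2.3 and Remark 2.4; Kur, Dagan and Rakhlin, 2019, Lemma 1). With $\beta=(d-1)/2$, this gives
$$\mathbb E\sup_{S\in\mathcal A}|\mathbb Q_n(S)-Q(S)|\le C\delta_n.$$

Let $\varepsilon_i$ be independent random signs. Symmetrization, (7.2) and the vector contraction inequality of Maurer (2016) give
$$\mathbb E\sup_{F\in\mathcal F}\Big\{\int F\,d(\mathbb Q_n-Q)\Big\}_+\le C\,\mathbb E\sup_g\Big|\frac1n\sum_i\varepsilon_iw_g(X_i)\Big|+\frac C{\sqrt n}.$$
Now $w_g=\int_0^1(\mathbf 1_A-\mathbf 1_{A\cap\{w_g\le y\}})\,dy$, and both sets belong to $\mathcal A$. After desymmetrization, the right side is at most $C(\delta_n+n^{-1/2})\le C\delta_n$.

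*The case $d\le2$.* Rescale so that $|F|\le1$. Let $\sigma_k=2^k\delta_n^{1/2}$, and let $k_n=O(\log n)$ be the first index with $\sigma_{k_n}\ge1$. For $0\le k\le k_n$ put
$$Z_k=\sup\Big\{\Big|\int F\,d(\mathbb Q_n-Q)\Big|:\ F\in\mathcal F,\ \int F^2dQ\le\sigma_k^2\Big\},$$
with $\sup\emptyset=0$.

Since $\mathcal H(\sigma_0)\le Cn\delta_n$, the bracketing entropy integral $I_k$ up to $\sigma_k$ is at most $C2^{3k/4}\sqrt n\,\delta_n$. Lemma 3.4.2 of van der Vaart and Wellner (1996) gives
$$\mathbb EZ_k\le\frac{CI_k}{\sqrt n}\Big(1+\frac{I_k}{\sigma_k^2\sqrt n}\Big)\le C2^{3k/4}\delta_n.$$
Also $\operatorname{Var}Z_k\le C(\sigma_k^2+\mathbb EZ_k)/n$ (Boucheron, Lugosi and Massart, 2013, Chapter 11). Using $(z-y)_+\le z^2/(4y)$, the expectation in the lemma is at most
$$\mathbb EZ_0+\sum_{k=1}^{k_n}\mathbb E(Z_k-\alpha\sigma_{k-1}^2)_+\le C\delta_n+C\sum_{k=1}^{k_n}\Big(2^{-k/2}\delta_n+\frac1n\Big)\le C\delta_n.\qquad∎$$

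### 7.2. Auxiliary convex analysis

**Lemma 7.1.** *Let $f=g^{-r}\in\mathcal P_s$. Then $\mu=\min g$ exists and is positive. There are $\xi\in\mathbb R^d$ and an invertible matrix $\Lambda$ such that $g\le2\mu$ on $\{\|\Lambda(x-\xi)\|\le1\}$, and*
$$g(x)\ge\frac\mu{4d}\big(1+\|\Lambda(x-\xi)\|\big)\ \text{ for all }x,\qquad c_{d,s}\le\mu^r|\det\Lambda|\le C_{d,s}.$$

**Proof.** There are a ball $O$ and a number $y$ with $g\le y$ on $O$. The sublevel sets at heights above $y$ are closed and convex, with nonempty interior and finite volume. They are therefore compact, and the minimum is attained at some $x_*$.

For $0<\tau\le1$, we have $g\le\mu+\tau y$ on $x_*+\tau(O-x_*)$. If $\mu=0$, this gives $1\ge\tau^{d-r}y^{-r}\lambda(O)$, which fails for small $\tau$. So $\mu>0$, and $K=\{g\le2\mu\}$ has nonempty interior.

By John's theorem, choose $\Lambda$ and $\xi$ with
$$\{\|\Lambda(x-\xi)\|\le1\}\subset K\subset\{\|\Lambda(x-\xi)\|\le d\}.$$
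For $x\in\operatorname{dom}g$, the point $x_*+(\mu/g(x))(x-x_*)$ lies in $K$. Hence $\|\Lambda(x-x_*)\|\le2d\,g(x)/\mu$, which gives the lower bound on $g$. Inserting the two bounds on $g$ into $\int g^{-r}=1$ gives the determinant estimate. ∎

**Lemma 7.2.** *Fix $f_0\in\mathcal P_s$ and $c_0>0$. There is $C<\infty$ such that $f\le C\rho^{-r}$ for all $f\in\mathcal P_s$ with $\int f\wedge f_0\ge c_0$.*

**Proof.** Choose a ball $O$ with $P_0(O^c)\le c_0/3$. The convex set $O\cap\{f\ge c_0/(3\lambda(O))\}$ has $P_0$-measure at least $c_0/3$. Since $f_0$ is bounded, the volume of this set is bounded below. It therefore contains a ball of radius $c$, on which $g=f^s\le C$.

Lemma 7.1 now gives $\mu\le C$ and $\mu\|\Lambda\|\le C$. Hence $c\mu^{-r}\le|\det\Lambda|\le C\mu^{-d}$, and $r>d$ forces $\mu\ge c$. It follows that $\Lambda$, $\Lambda^{-1}$ and $\xi$ are bounded, so $g\ge c\rho$. ∎

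**Lemma 7.3** (Dümbgen, Samworth and Schuhmacher, 2011, Lemma 4.2). *Let $g_n\in\mathcal C$ satisfy $g_n\ge c\rho$, and suppose $\limsup_n g_n(x_0)<\infty$ for some $x_0$. Then there are $g\in\mathcal C$ and a subsequence along which $g_n\to g$ on the interior of $\operatorname{dom}g$, and $\liminf g_n(x_n)\ge g(x)$ whenever $x_n\to x$.*
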